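# Completely positive communication networks for average aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who estimate the population average by $\nu$ consensus rounds over a matrix $T$ end up playing a network game with matrix $T^\nu$. We ask when this game is as well posed as the average aggregative game it replaces. Suppose that the costs are affine in the aggregate and that the average game is strongly monotone however the agents are weighted. We prove that strong monotonicity, and even uniqueness of the equilibrium, is guaranteed exactly when $T^\nu$ is completely positive. On an undirected network every even $\nu$ qualifies, and some odd $\nu$ qualifies if and only if $T$ is positive semidefinite. With $N$ agents, the first such odd $\nu$ is $\Theta(N)$ in the worst case. For general costs only exact averaging qualifies, but a modified update restores convergence for every $\nu$.

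## I. Introduction

In an average aggregative game, the cost of each agent depends on a population average that no agent observes. Parise, Gentile and Lygeros [1] replace this average, in the costs and in the coupling constraints, by the outcome of $\nu$ communications over a doubly stochastic matrix $T$. Their algorithm converges once $\nu$ exceeds a threshold that depends on the game and on how fast $T$ mixes.

Their Cournot example behaves differently. There, for symmetric $T$, every *even* $\nu$ works, however poorly the network has mixed [1, Lemma 4]. This raises the question studied here: *for which $T$ and $\nu$ does the network game always inherit monotonicity and uniqueness from the average game?* The proof of that lemma suggests the answer $T^\nu\succeq0$. We show that this answer is wrong from five agents on.

### Main contributions

Theorem 1 gives a necessary and sufficient condition for costs that are affine in the aggregate: $T^\nu$ must be *completely positive*, that is, a sum of matrices $vv^\top$ with $v\ge0$. Otherwise there is a quadratic game in which the algorithm, started arbitrarily near the equilibrium, drives every agent to the boundary of its strategy set. The theorem also gives the exact condition when monotonicity is known only for some weightings of the agents.

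Theorem 2 describes the admissible values of $\nu$ on undirected networks. For positive semidefinite $T$, the first admissible odd value is at most $2N-3$ and can exceed $N/4$. For a given game with bilinear interaction, a number of rounds of the order of the square root of its condition number suffices on every such network, regardless of size and spectral gap.

Theorem 3 treats general costs. No inexact network is then admissible, but every network becomes so if the agents average their gradients as they average their multipliers.

### Comparison with the literature

The closest results are [1, Lemma 4] and the analysis of quadratic games in [2], which also exploits an even number of symmetric communications. For general network games, Parise and Ozdaglar [3], extending [4], give sufficient conditions of two kinds. Those based on a norm of the network require weak interaction, as does the recent criterion for kernel mean field games in [5]. Those based on the minimum eigenvalue require a common interaction matrix or scalar strategic substitutes.

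Our condition allows strong, heterogeneous and multidimensional interaction, and it is also necessary. Section IV-D shows that no eigenvalue condition can replace it.

Tracking algorithms such as [6], [7] reach the exact equilibrium by means of auxiliary states. They do not solve a network game, and our negative results do not concern them.

Completely positive matrices [8] have appeared in game theory in a different role, as distributions of symmetric correlated equilibria [9]. Our upper bound $2N-3$ follows directly from [10]. We know of no earlier lower bound of the same order.

*Organization:* Section II states the results, Section III prepares their proofs and Section IV completes them. Section V works out an example and Section VI concludes. Known results are labeled as propositions.

*Notation:* $\mathbf 1$ is the all-ones vector, $e_i$ a unit vector, and $\Delta$ the probability simplex in $\mathbb R^N$. The $i$th row of $W$, written as a column, is $W_i$. We set $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. The sign $\ge$ is meant entrywise.

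## II. Problem formulation and main results

### A. Average aggregative games

We use the formulation of [1, Section VI-A3]. There are $N\ge2$ agents. Agent $i$ chooses $x^i\in\mathcal X^i\subset\mathbb R^{n_i}$ and contributes $y^i=H^ix^i+h^i\in\mathbb R^n$ to the aggregate. Let $\mathcal X=\prod_i\mathcal X^i$. For weights $w\in\Delta$, the aggregate is
$$\sigma_w(x)=\sum_jw_jy^j .$$
Agent $i$ pays $J^i(x^i,\sigma_w(x))$, whose gradient in $x^i$ is
$$f^i(x;w)=\nabla_{z_1}J^i(x^i,\sigma_w(x))+w_i(H^i)^\top\nabla_{z_2}J^i(x^i,\sigma_w(x)).\tag{1}$$
The average game $\mathcal G_\infty$ uses $w=\mathbf 1/N$ and the coupling constraint $\hat A\sigma_w(x)\le\hat b$. We call the sets, costs, contributions and constraint a *population*.

**Standing assumption.** Each $\mathcal X^i$ is convex and compact, and each $J^i(z_1,z_2)$ is twice continuously differentiable. Each agent has a strategy $x^i_\circ\in\mathcal X^i$ with $\hat A(H^ix^i_\circ+h^i)<\hat b$. □

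A population is *affine* if $J^i(z_1,z_2)=c^i(z_1)+g^i(z_1)^\top z_2$ for all $i$. In that case $f^i(x;w)$ is affine in $w$.

Throughout, $\Omega\subseteq\Delta$ is a compact set containing $\mathbf 1/N$.

**Definition 1 (Monotone population).** A population is $\Omega$-monotone with constant $\alpha>0$ if, for all $w\in\Omega$ and $x,\tilde x\in\mathcal X$,
$$\sum_iw_i\big(f^i(x;w)-f^i(\tilde x;w)\big)^\top(x^i-\tilde x^i)\ge\alpha\sum_iw_i\|x^i-\tilde x^i\|^2.\tag{2}$$
□

For $\Omega=\{\mathbf 1/N\}$ this is [1, Assumption 3]. For $\Omega=\Delta$ it says that monotonicity does not depend on the composition of the population, in the spirit of displacement monotonicity in mean field games [11].

For example, the Cournot game of [1] with affine prices has costs $c^i(x^i)+(D\sigma-d)^\top y^i$, with $c^i$ strongly convex and $D\succeq0$. Write $\delta$ for differences between $x$ and $\tilde x$. The prices contribute
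$$\delta\sigma_w^\top D\,\delta\sigma_w+\sum_iw_i^2(\delta y^i)^\top D\,\delta y^i\ge0$$
to the left side of (2), so this population is $\Delta$-monotone.

### B. Communication limitations

**Assumption 1 (Communication network).** $T$ is primitive and doubly stochastic. □

We assume this throughout and write $W=T^\nu$, which has the same two properties. In the network game $\mathcal G_W$, agent $i$ pays $J^i(x^i,\sigma_{W_i}(x))$. The operator and the feasible set of this game are
$$F_W(x)=[f^i(x;W_i)]_{i=1}^N,\qquad Q_W=\{x\in\mathcal X:\hat A\sigma_{W_i}(x)\le\hat b\ \ \forall i\}.$$
For $W=\mathbf 1\mathbf 1^\top/N$ we recover $\mathcal G_\infty$ and write $F_\infty$ and $Q_\infty$.

A *variational equilibrium* is a point $\bar x\in Q_W$ with $F_W(\bar x)^\top(x-\bar x)\ge0$ for all $x\in Q_W$. It is a Nash equilibrium whenever each cost is convex in the agent's own strategy, and in particular whenever $F_W$ is monotone.

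Write the constraints as $A_Wx\le b_W$, with $A_W=(W\otimes\hat A)\operatorname{blkdiag}(H^i)$. Algorithm 1 of [1] is the iteration
$$\begin{aligned}x_{(k+1)}&=\Pi_{\mathcal X}\big[x_{(k)}-\tau(F_W(x_{(k)})+A_W^\top\lambda_{(k)})\big],\\ \lambda_{(k+1)}&=\Pi_{\ge0}\big[\lambda_{(k)}-\tau(b_W-2A_Wx_{(k+1)}+A_Wx_{(k)})\big],\end{aligned}\tag{3}$$
started from $x_{(0)}\in\mathcal X$ and $\lambda_{(0)}\ge0$.

Let $\eta=\max_i\|H^i\|$, and let $\mathcal Y$ be the convex hull of all possible contributions. Let $\ell$ be a Lipschitz constant of every $\nabla J^i$ on $\mathcal X^i\times\mathcal Y$, and set $L=(1+\eta)^2\ell$. We use step sizes $\tau>0$ with
$$\alpha\eta^2\|\hat A\|^2\tau^2+L^2\tau<\alpha.\tag{4}$$
This condition involves neither $T$ nor $\nu$.

### C. Main results: the admissible networks

Our counterexamples fail in the following strong sense.

**Definition 2 (Misled population).** A population with $\mathcal X^i=[-1,1]$ and vacuous coupling constraint ($\hat A=0$, $\hat b=1$) is *misled by $W$* if:

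1. each cost is strongly convex in the agent's own strategy, in both $\mathcal G_\infty$ and $\mathcal G_W$;
2. $0$ is the only Nash equilibrium of $\mathcal G_\infty$, whereas $0$, $\mathbf 1$ and $-\mathbf 1$ are variational equilibria of $\mathcal G_W$;
3. for all $\tau\in(0,1]$ and $x_{(0)}\in(0,1]^N$, iteration (3) gives $x_{(k)}=\mathbf 1$ for all large $k$. □

Let $\mathcal K(\Omega)$ be the set of finite sums $\sum_l\theta_lw^l(w^l)^\top$ with $\theta_l\ge0$ and $w^l\in\Omega$. Thus $\mathcal K(\Delta)$ is the cone of completely positive matrices.

**Theorem 1.** The following are equivalent.

- (a) $W\in\mathcal K(\Omega)$.
- (b) For every affine $\Omega$-monotone population, $F_W$ is strongly monotone with the same constant $\alpha$.
- (c) For every affine $\Omega$-monotone population, $\mathcal G_W$ has exactly one variational equilibrium.

If they hold, the strategies in (3) converge to that equilibrium under (4). If they fail, some affine $\Omega$-monotone population with quadratic costs is misled by $W$. □

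For $\Omega=\{\mathbf 1/N\}$, only exact averaging satisfies (a). A game-dependent threshold on $\nu$ is therefore unavoidable under the monotonicity assumption of [1] alone.

We call $\nu$ *safe* for $T$ if $T^\nu$ satisfies (a)–(c) with $\Omega=\Delta$. Let $\nu_{\rm odd}(T)$ be the least safe odd number, or $\infty$ if there is none.

**Theorem 2.** Let $T$ be symmetric.

1. The safe values are all even $\nu$ and all odd $\nu\ge\nu_{\rm odd}(T)$.
2. If $T$ has a negative eigenvalue, then $\nu_{\rm odd}(T)=\infty$. Otherwise $\nu_{\rm odd}(T)\le2N-3$. If all $T_{ii}\ge\frac12$, then $\nu_{\rm odd}(T)=1$.
3. For every multiple $N$ of $8$ there is a positive definite $T$, with at most four neighbors per agent, such that $\nu_{\rm odd}(T)\ge N/4+1$.
4. Let $T\succeq0$. Consider a $\Delta$-monotone population with $J^i=c^i(z_1)+z_1^\top C^iz_2$, and set $\gamma=\eta\max_i\|C^i\|$. If $\nu+1>2\sqrt{\gamma/\alpha}$, then $F_{T^\nu}$ is strongly monotone with constant $\alpha-4\gamma/(\nu+1)^2$. □

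The population misled by an unsafe $\nu$ depends on $\nu$, so there is no conflict with [1, Theorem 1].

For general costs we introduce the averaged operator
$$\tilde F_W(x)=\Big[\sum_lW_{li}\,f^i(x;W_l)\Big]_{i=1}^N.\tag{5}$$

**Theorem 3.**

1. If $W\ne\mathbf 1\mathbf 1^\top/N$, some $\Delta$-monotone population with polynomial costs is misled by $W$.
2. Take any $\Delta$-monotone population and any $\nu\ge1$. Under (4), the strategies in (3), with $\tilde F_W$ in place of $F_W$, converge to a point $\tilde x_\nu\in Q_\infty$ that does not depend on the initial condition. As $\nu\to\infty$, $\tilde x_\nu$ tends to the variational equilibrium of $\mathcal G_\infty$. □

To evaluate (5), agent $i$ needs the weights $W_{li}$ and the local averages of the agents $l$ with $W_{li}>0$. These are the agents whose multipliers reach it through $A_W^\top\lambda$. No extra rounds are needed, although messages become longer.

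## III. Auxiliary results

### A. Known facts

**Proposition 1** ([10, Corollary 2.3]). If a symmetric $N\times N$ matrix is positive semidefinite and entrywise nonnegative, so is its spectral power of any real exponent $s\ge N-2$. □

**Proposition 2** ([12, Theorem 2.3.3], [13]). Let $F$ be $\alpha$-strongly monotone and $L$-Lipschitz on $\mathcal X$. Then the variational inequality defined by $F$ and $Q_W$ has a unique solution $\bar x$. Under (4), iteration (3) with operator $F$ gives $x_{(k)}\to\bar x$. □

Appendix A recalls the convergence argument.

### B. Lipschitz continuity

**Lemma 1.** $F_W$ and $\tilde F_W$ are $L$-Lipschitz. □

*Proof.* By (1),
$$\|\delta f^i(\cdot\,;w)\|\le(1+\eta)\ell\,(\|\delta x^i\|+\|\delta\sigma_w\|).$$
Jensen's inequality and double stochasticity give $\sum_l\|\delta\sigma_{W_l}\|^2\le\eta^2\|\delta x\|^2$. Minkowski's inequality now proves the claim for $F_W$. For $\tilde F_W$, apply it to the right side of $\|\delta\tilde F_W\|^2\le\sum_{l,i}W_{li}\|\delta f^i(\cdot\,;W_l)\|^2$. ∎

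### C. From a separating matrix to a game

Consider the coordination game in which every agent wants to match the aggregate. For every weight vector and every network, it is neutral in the direction $\mathbf 1$. The next lemma perturbs it so that this direction becomes stable for all weights in $\Omega$ and unstable on $W$.

**Lemma 2.** Let $M:\mathbb R^N\to\mathbb R^{N\times N}$ have polynomial entries and satisfy
$$w^\top M(w)w>0\quad\forall w\in\Omega,\qquad\sum_{i,j}W_{ij}M_{ij}(W_i)<0.\tag{6}$$
Then some $\Omega$-monotone population with polynomial costs is misled by $W$. If $M$ is constant, the population is affine and its costs are quadratic. □

*Proof.* i) *Normalization.* Let $r_i=\sum_jW_{ij}M_{ij}(W_i)$, and let $\bar r<0$ be the mean of these numbers. Since $W$ is primitive and doubly stochastic, the range of $I-W$ is $\mathbf 1^\perp$. Choose $u$ with $(I-W)u=\bar r\mathbf 1-r$.

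Adding $u\mathbf 1^\top-\mathbf 1u^\top$ to $M$ leaves $w^\top M(w)w$ unchanged and turns every $r_i$ into $\bar r$. After a positive rescaling we may therefore assume
$$\sum_jW_{ij}M_{ij}(W_i)=\bar r<0\quad\forall i,\qquad|M_{ij}(w)|\le1\quad\forall w\in\Delta.$$
Let $\mu=\min_{w\in\Omega}w^\top M(w)w\in(0,1]$. Primitivity gives $W_{ii}<1$, so we can fix $\epsilon\in(0,\mu/6]$ with $(1+\epsilon)W_{ii}<1$ for all $i$. Set $B(w)=\mathbf 1\mathbf 1^\top-\epsilon M(w)$.

ii) *The population.* Let $\mathcal X^i=[-1,1]$ and $y^i=[x^ie_i;e_i]\in\mathbb R^{2N}$. Then $\sigma_w(x)=[p;w]$ with $p_j=w_jx^j$. Define
$$J^i(z_1,[p;q])=\tfrac12z_1^2-z_1\Big(\tfrac12B_{ii}(q)p_i+\sum_{j\ne i}B_{ij}(q)p_j\Big).\tag{7}$$
If $M$ is constant, this cost is quadratic and affine in the aggregate, and the block $q$ can be dropped. By (1),
$$f^i(x;w)=x^i-\sum_jB_{ij}(w)w_jx^j.$$
The second derivative of the cost in $x^i$ is $1-B_{ii}(w)w_i\ge1-(1+\epsilon)w_i$. This is positive for $w=W_i$ and for $w=\mathbf 1/N$.

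iii) *Monotonicity.* Fix $w\in\Omega$ and put
$$v=x-\tilde x,\qquad m=w^\top v,\qquad s=\Big(\sum_iw_i(v_i-m)^2\Big)^{1/2},\qquad\zeta_i=w_i(v_i-m).$$
Then $\|\zeta\|_1\le s$, and the left side of (2) equals $s^2+\epsilon(mw+\zeta)^\top M(w)(mw+\zeta)$. Moreover,
$$(mw+\zeta)^\top M(w)(mw+\zeta)\ge\mu m^2-2|m|s-s^2\ge\tfrac\mu2m^2-\tfrac3\mu s^2.$$
Since $\epsilon\le\mu/6$, the left side of (2) is at least $\frac12s^2+\frac{\epsilon\mu}2m^2$. As $s^2+m^2=\sum_iw_iv_i^2$, inequality (2) holds with $\alpha=\epsilon\mu/2$.

In particular, the linear operator $F_\infty$ is strongly monotone. The coupling constraint is vacuous, so every Nash equilibrium of $\mathcal G_\infty$ is variational. Hence $0$ is the only one.

iv) *The network game.* We have $F_W(x)=x-Px$, where $P_{ij}=W_{ij}B_{ij}(W_i)$ satisfies
$$P\ge0,\qquad P\mathbf 1=\rho\mathbf 1,\qquad\rho>1,\tag{8}$$
with $\rho=1-\epsilon\bar r$. Thus $F_W(0)=0$ and $F_W(\pm\mathbf 1)=\mp(\rho-1)\mathbf 1$, so $0$ and $\pm\mathbf 1$ are variational equilibria.

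The primal step of (3) is $x\mapsto\Pi_{\mathcal X}[(1-\tau)x+\tau Px]$. For $\tau\le1$ and a positive initial condition, it gives
$$\min_ix^i_{(k+1)}\ge\min\big\{1,\ (1+\tau(\rho-1))\min_ix^i_{(k)}\big\}.$$
The iterates therefore reach $\mathbf 1$ in finitely many steps and stay there. ∎

## IV. Proofs of the main results

### A. Proof of Theorem 1

(a) ⇒ (b). Let $W=\sum_l\theta_lw^l(w^l)^\top$. Since $W\mathbf 1=\mathbf 1$, we have $\sum_l\theta_lw^l_i=1$ for every $i$. Thus $W_i=\sum_l(\theta_lw_i^l)w^l$ is a convex combination of the vectors $w^l$. Because $f^i$ is affine in $w$,
$$f^i(x;W_i)=\sum_l\theta_lw^l_i\,f^i(x;w^l).$$
Multiplying (2) at $w^l$ by $\theta_l$ and summing over $l$ gives
$$(F_W(x)-F_W(\tilde x))^\top(x-\tilde x)\ge\alpha\|x-\tilde x\|^2 .$$

(b) ⇒ (c). Uniqueness, and convergence under (4), follow from Lemma 1 and Proposition 2.

(c) ⇒ (a). Suppose $W\notin\mathcal K(\Omega)$. Then $W/N$ lies outside the compact convex set $\operatorname{conv}\{ww^\top:w\in\Omega\}\subset\mathbb R^{N\times N}$. Strict separation gives a matrix $M_0$, not necessarily symmetric, and a number $t$ with
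$$\langle M_0,W\rangle/N<t<w^\top M_0w\qquad\forall w\in\Omega.$$
The constant matrix $M=M_0-t\mathbf 1\mathbf 1^\top$ satisfies (6). Lemma 2 yields an affine $\Omega$-monotone population with quadratic costs that is misled by $W$. In particular, (c) fails. ∎

### B. Proof of Theorem 2

By Theorem 1, $\nu$ is safe exactly when $T^\nu$ is completely positive.

1) We have $T^{2k}=T^k(T^k)^\top$. If $T^\nu=VV^\top$ with $V\ge0$, then $T^{\nu+2}=(TV)(TV)^\top$.

2) A negative eigenvalue persists in every odd power, while completely positive matrices are positive semidefinite. If $T\succeq0$, then $T^{N-3/2}\ge0$ by Proposition 1, so its square $T^{2N-3}$ is completely positive. The last claim follows from the standard decomposition [8]
$$T=\sum_{i<j}T_{ij}(e_i+e_j)(e_i+e_j)^\top+\sum_i(2T_{ii}-1)e_ie_i^\top .$$

3) Let $N=8(k+1)$ and $\nu=2k+1$. We construct $T\succ0$ for which $T^\nu$ is not completely positive. By part 1, this gives $\nu_{\rm odd}(T)\ge2k+3=N/4+1$.

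The starting point is classical [14]: a positive definite matrix supported on a 4-cycle need not be a sum of positive semidefinite matrices supported on its edges. We delay this obstruction by attaching paths, and then obtain a doubly stochastic matrix by a 2-lift [15].

i) *A signed matrix.* Let $S$ be the adjacency matrix of the 4-cycle with the sign of one edge reversed. Then $S^2=2I$. Hence $R_0=I+\frac23S$ is positive definite, and
$$\langle I-S,R_0\rangle=4-\tfrac23\cdot8<0.\tag{9}$$
Attach a path with $k$ edges to each vertex of the cycle. The resulting graph $\Gamma$ has $4(k+1)$ vertices. Write $|u|$ for the distance of vertex $u$ from the cycle, and call the four vertices with $|u|=k$ the *tips*.

Extend $R_0$ to a symmetric matrix $R$ on $\Gamma$, with unit diagonal, entries $\beta$ on the path edges, and zeros elsewhere. Fix $\beta>0$ small enough that $R\succ0$. For $\epsilon>0$, define
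$$Z_{uv}=\epsilon^{1+|u|+|v|}R_{uv}.$$
The matrix $Z$ is congruent to $R$, so $Z\succ0$.

Let $\hat Z$ be the $4\times4$ block of $Z^\nu$ on the tips. Its entries are sums over walks $u_0,\dots,u_\nu$ between tips, with loops allowed. Such a walk has $|u_t|\ge k-t$ for $t\le k$ and $|u_t|\ge t-k-1$ for $t\ge k+1$. Its power of $\epsilon$ is therefore
$$\nu+2k+2\sum_{t=1}^{\nu-1}|u_t|\ \ge\ \nu+2k^2.$$
Equality holds exactly when the walk goes straight to the cycle, takes one step or loop there, and goes straight out. Consequently
$$\hat Z=\epsilon^{\nu+2k^2}\big(\beta^{2k}R_0+O(\epsilon)\big).$$
By (9), we can fix $\epsilon$ so small that
$$\langle I-S,\hat Z\rangle<0\qquad\text{and}\qquad\sum_v|Z_{uv}|<\tfrac12\quad\forall u.\tag{10}$$

ii) *The network.* Let $U$ have off-diagonal entries $|Z_{uv}|$ and row sums $1$. Then $U_{uu}>\frac12>Z_{uu}>0$, and $U\succ0$ by diagonal dominance. Set
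$$T=\frac12\begin{bmatrix}U+Z&U-Z\\U-Z&U+Z\end{bmatrix}.$$
This matrix is symmetric, nonnegative and doubly stochastic. It is orthogonally similar to $\operatorname{blkdiag}(U,Z)$, hence positive definite.

The two copies of each vertex of $\Gamma$ are adjacent, and each copy is adjacent to exactly one copy of each neighbor in $\Gamma$. The network is thus connected, with degrees at most four. Its diagonal is positive, so $T$ is primitive.

iii) *No nonnegative factorization.* Suppose $T^\nu=\sum_l[p_l;q_l][p_l;q_l]^\top$ with $p_l,q_l\ge0$. The matrix $T^\nu$ has the same block form as $T$, with $U^\nu$ and $Z^\nu$ in place of $U$ and $Z$. Hence
$$2U^\nu=\sum_l(p_l+q_l)(p_l+q_l)^\top,\qquad2Z^\nu=\sum_l(p_l-q_l)(p_l-q_l)^\top.$$
Opposite tips are at distance $2k+2>\nu$ in $\Gamma$, so the corresponding entries of $U^\nu$ vanish. For each $l$, each pair of opposite tips therefore contains a tip at which both $p_l$ and $q_l$ vanish.

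The restriction $d_l$ of $p_l-q_l$ to the tips is thus supported on two indices $a,b$ that are adjacent in the cycle. It follows that
$$d_l^\top(I-S)d_l=(d_{l,a}-S_{ab}d_{l,b})^2\ge0.$$
Summing over $l$ gives $\langle I-S,\hat Z\rangle\ge0$, which contradicts (10).

4) For even $\nu$, the claim follows from part 1. For odd $\nu$, let $W'=\frac12(T^{\nu-1}+T^{\nu+1})$. This matrix is primitive, doubly stochastic and completely positive, so $F_{W'}$ is $\alpha$-strongly monotone. The difference $E=W'-T^\nu=\frac12T^{\nu-1}(I-T)^2$ satisfies
$$\|E\|\le\tfrac12\max_{0\le t\le1}t^{\nu-1}(1-t)^2\le\frac2{(\nu+1)^2},$$
because the maximum is attained at $1-t=2/(\nu+1)$. The map $F_{W'}-F_{T^\nu}$ is affine, with linear part
$$\operatorname{blkdiag}(C^i)\,(E\otimes I_n)\operatorname{blkdiag}(H^i)+\operatorname{blkdiag}\big(E_{ii}(C^iH^i)^\top\big).$$
The norm of this matrix is at most $2\gamma\|E\|\le4\gamma/(\nu+1)^2$. ∎

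### C. Proof of Theorem 3

1) Let $\omega=W_1$, $\mathcal I=\{i:W_i=\omega\}$ and $a=\sum_{i\in\mathcal I}(e_i-\omega)$. If $a=0$, then $\omega$ is uniform on $\mathcal I$, so the rows indexed by $\mathcal I$ are supported on $\mathcal I$. Primitivity would then force $\mathcal I=\{1,\dots,N\}$ and $W=\mathbf 1\mathbf 1^\top/N$. Hence $a\ne0$.

Choose a polynomial $\psi$ that equals $1$ at $\omega$ and $0$ at every row of $W$ different from $\omega$. Set
$$M(w)=\mathbf 1\mathbf 1^\top-t\,\psi(w)\,(a\mathbf 1^\top-\mathbf 1a^\top).$$
Then $w^\top M(w)w=1$ on $\Delta$, while
$$\sum_{i,j}W_{ij}M_{ij}(W_i)=N-t\sum_{i\in\mathcal I}(a_i-\omega^\top a)=N-t\|a\|^2.$$
For large $t$, Lemma 2 applies with $\Omega=\Delta$.

2) Sum (2) over $w=W_1,\dots,W_N$. Since the columns of $W$ sum to one, $\tilde F_W$ is $\alpha$-strongly monotone. By Lemma 1 and Proposition 2, the iteration converges to the unique solution $\tilde x_\nu$ of the variational inequality defined by $\tilde F_W$ and $Q_W$. As in [1], averaging the $N$ local constraints shows that $Q_W\subseteq Q_\infty$.

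As $\nu\to\infty$, we have $T^\nu\to\mathbf 1\mathbf 1^\top/N$, so $\tilde F_{T^\nu}\to F_\infty$ uniformly on $\mathcal X$. Fix $x\in Q_\infty$ and $t\in(0,1]$. The point $x_t=(1-t)x+tx_\circ$ satisfies the average constraint strictly, so it lies in $Q_{T^\nu}$ for large $\nu$.

Every cluster point $\hat x$ of the bounded sequence $(\tilde x_\nu)$ therefore lies in $Q_\infty$ and satisfies $F_\infty(\hat x)^\top(x_t-\hat x)\ge0$. Letting $t\to0$ shows that $\hat x$ is the unique variational equilibrium of $\mathcal G_\infty$. ∎

### D. Relation of Theorem 1 with spectral conditions

Safety cannot be read from the spectrum. Take any $1=t_1>t_2\ge\dots\ge t_N\ge t_{N+1}=0$, and let $P_k$ be the orthogonal projection onto the vectors that are constant on $\{k,\dots,N\}$. The Soules matrix $\sum_k(t_k-t_{k+1})P_k$ [16] has eigenvalues $t_1,\dots,t_N$. It has positive entries, and it is doubly stochastic and completely positive because each $P_k$ is.

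Thus every network in Theorem 2, part 3, has the same spectrum as one for which all $\nu$ are safe. Nor should a different efficient test be expected.

**Lemma 3.** Deciding whether $\nu=1$ is safe for a given rational symmetric $T$ is NP-hard. □

The proof is in Appendix B.

## V. Application: five complementary goods on a ring

### A. Game definition

The construction in Lemma 2 uses an aggregate whose dimension grows with $N$. The same failure already occurs with five goods, in arbitrarily large populations.

Index the goods by $a\in\mathbb Z_5$, and let each be produced by a group of $r$ firms. Firm $i$ in group $a$ chooses a deviation $x^i\in[-1,1]$ from its nominal output and contributes $y^i=x^ie_a$. The price of a good rises with the supply of its two complements, so that
$$J^i(x^i,\sigma)=\tfrac12(x^i)^2-\kappa\,x^i(\sigma_{a-1}+\sigma_{a+1}),\qquad0<\kappa<2.$$
The coupling constraint is vacuous.

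Let $T_s$ be the five-node ring with self-weight $s\in[0,1)$ and weight $(1-s)/2$ on each neighbor. The firms communicate over $T=T_s\otimes\frac1r\mathbf 1\mathbf 1^\top$. For $s=0$ and $r=1$, this is the communication network of the larger simulation in [1].

### B. Theoretical guarantees

For $v=x-\tilde x$, let $p_a$ be the sum of $w_iv_i$ over group $a$. The left side of (2) is $\sum_iw_iv_i^2-2\kappa\sum_ap_ap_{a+1}$. The 5-cycle is triangle-free, so the Motzkin–Straus inequality [17] gives
$$\sum_ap_ap_{a+1}\le\tfrac14\Big(\sum_a|p_a|\Big)^2\le\tfrac14\sum_iw_iv_i^2.$$
The population is therefore $\Delta$-monotone with $\alpha=1-\kappa/2$, and its equilibrium is $0$.

Let $q_\nu=2[T_s^\nu]_{12}$. Then $F_W(x)=x-Px$ with $P\ge0$ and $P\mathbf 1=\kappa q_\nu\mathbf 1$. By the argument following (8), the population is misled whenever $\kappa q_\nu>1$.

*1) Parity.* Take $s=0$ and $\kappa=1.9$. Counting walks on the 5-cycle gives
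$$q_1=1,\qquad q_3=\tfrac34,\qquad q_5=\tfrac58,\qquad q_7=\tfrac{35}{64},$$
all larger than $1/\kappa$. This single population is thus misled for $\nu=1,3,5,7$. For $\nu=2,4,6,8$, iteration (3) converges under (4) to the exact equilibrium.

*2) Positive definiteness.* The smallest eigenvalue of $T_s$ is $s-(1-s)\cos(\pi/5)$, so $T_s\succ0$ exactly when $s>1/\sqrt5$. On the other hand, $q_1=1-s$. For every $s<\frac12$, some $\kappa<2$ therefore gives a population that is misled at $\nu=1$.

For instance, $r=1$, $s=0.46$ and $\kappa=1.9$ give five firms misled by a positive definite network. Five is the least possible number for affine $\Delta$-monotone populations, since nonnegative positive semidefinite matrices of order at most four are completely positive [8].

## VI. Conclusions and future work

An even number of symmetric communications works because it makes $T^\nu$ completely positive. For affine populations that are monotone under all weightings, this property is both necessary and sufficient for the network game to be always well posed.

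### A. Immediate generalizations

*1) Directed and switching networks.* The proof of Theorem 1 uses only that $W$ is primitive and doubly stochastic. Suppose that each update uses a fixed sequence of doubly stochastic matrices with product $V$, followed by their transposes in reverse order. Then $W=V^\top V$ is completely positive, and the guarantees of Theorem 1 hold with $\Omega=\Delta$.

*2) Subpopulations.* If monotonicity is known only for each equally weighted subset of agents, Theorem 1 applies with $\Omega$ the set of uniform distributions on subsets. The resulting condition is strictly stronger. For the three-firm chain of [1],
$$T^\nu=\tfrac13\mathbf 1\mathbf 1^\top+\tfrac12\big(\tfrac23\big)^\nu(e_1-e_3)(e_1-e_3)^\top .$$
Every $w\in\Omega$ has $(w_2-w_1)(w_2-w_3)\ge0$, whereas $(e_2-e_1)^\top T^\nu(e_2-e_3)<0$. So no power of $T$ lies in $\mathcal K(\Omega)$, although all are completely positive.

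### B. Future directions

We do not know the best constant, between $\frac14$ and $2$, in the linear growth of $\nu_{\rm odd}$. We also do not know whether the square root in part 4 of Theorem 2 is optimal. Finally, the admissible networks for aggregates of a fixed dimension remain to be determined.

## Appendix

### A. Convergence in Proposition 2

The point $x_\circ$ is strictly feasible, so $\bar x$ has a multiplier $\bar\lambda\ge0$. Let $\bar z=[\bar x;\bar\lambda]$, and let $z=[x;\lambda]$ and $z_+=[x_+;\lambda_+]$ be consecutive iterates. Define
$$\Phi=\begin{bmatrix}I/\tau&-A_W^\top\\-A_W&I/\tau\end{bmatrix}.$$
Since $\|A_W\|\le\eta\|\hat A\|$, condition (4) gives
$$\|[u;v]\|_\Phi^2\ge(1/\tau-\tau\|A_W\|^2)\|u\|^2\ge(L^2/\alpha)\|u\|^2 .$$
Adding the projection inequalities for (3) to the optimality conditions of $\bar z$ yields
$$(z_+-\bar z)^\top\Phi(z_+-z)\le-(F(x)-F(\bar x))^\top(x_+-\bar x).$$
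Twice the right side is at most $-\alpha\|x-\bar x\|^2+(L^2/\alpha)\|x_+-x\|^2$. Twice the left side equals $\|z_+-\bar z\|_\Phi^2-\|z-\bar z\|_\Phi^2+\|z_+-z\|_\Phi^2$. Hence
$$\|z_+-\bar z\|_\Phi^2\le\|z-\bar z\|_\Phi^2-\alpha\|x-\bar x\|^2,$$
and $\sum_k\|x_{(k)}-\bar x\|^2<\infty$. ∎

### B. Proof of Lemma 3

Deciding whether a rational symmetric matrix $A$ is completely positive is NP-hard [18]. We may assume that $A\ge0$, treat its irreducible blocks separately, and rescale so that $g=\mathbf 1-A\mathbf 1>0$. Add a new index $i'$ for each index $i$, and set
$$T=\operatorname{blkdiag}(A,0)+\sum_i\frac{(g_ie_i+e_{i'})(g_ie_i+e_{i'})^\top}{1+g_i}.$$
This matrix is rational, symmetric, doubly stochastic and irreducible. Its diagonal is positive, so it is primitive. If $A$ is completely positive, so is $T$.

Conversely, let $T=\sum_lv_lv_l^\top$ with $v_l\ge0$. Any $v_l$ that is positive at $i'$ is supported on $\{i,i'\}$. These terms sum to a positive semidefinite matrix with the same $(i,i')$ and $(i',i')$ entries as $T$. Its $(i,i)$ entry is therefore at least $g_i^2/(1+g_i)$.

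The terms that vanish at all new indices thus sum to $A$ minus a nonnegative diagonal matrix. Hence $A$ is completely positive. ∎
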